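# Distributed Stochastic Approximation: A Proof by Expanding One Square

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhu, Mitra, and Heath showed that their algorithm `DisSACC` finds the root of an average of M heterogeneous nonlinear operators with linear speedup, no heterogeneity bias, and logarithmically many communication rounds. We prove their main theorem, with explicit constants, by expanding a single square. The proof needs no auxiliary lemma, and it never centers the noise or bounds a variance. A separate example shows that the theorem's independence assumption must be read as mutual independence, as the original proof implicitly does.**

## I. Introduction

Consider M agents connected to a server. Agent $i\in[M]$ draws I.I.D. samples $\{o_{i,t}\}_{t\ge0}$ from a distribution $\mu_i$ on a space $\mathcal X_i$. With these it evaluates a measurable *noisy operator* $G_i:\mathbb R^d\times\mathcal X_i\to\mathbb R^d$, whose mean is the *true operator*

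$$\bar G_i(\theta)=\mathbb E_{o\sim\mu_i}\left[G_i(\theta,o)\right].\tag{1}$$

The operators may be nonlinear and may differ between agents. The common task is to approximate a point $\theta^\star$ satisfying

$$\boxed{\bar G(\theta^\star)=0,\qquad \bar G:=\frac1M\sum_{i\in[M]}\bar G_i.}\tag{2}$$

For $M=1$, this is the stochastic approximation (SA) problem of Robbins and Monro [1]. For general M, Zhu, Mitra, and Heath [2] analyze `DisSACC`, in which each agent spends H samples on one update per round. Their main theorem bounds the mean-squared error by a geometrically decaying term plus a noise term proportional to $1/(MH)$. Their proof follows the variance from one sample to one agent, from the agents to the server, and finally into the error recursion. *Can the theorem be proved without these intermediate estimates?*

The **contribution** of this note is such a proof. We multiply out the squared error after one round, leaving the samples uncentered. Apart from the previous squared error, three terms result, and each is controlled directly by one of the assumed inequalities.

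**Related Works.** Two lines of work are closest to this note.

*One-step recursions.* Deriving a contraction for the mean-squared error is classical, as is absorbing state-dependent noise into that contraction; see [3, Sec. 5.4.3] and the survey [4]. Loizou et al. [5, Thm. 4.1] and Beznosikov et al. [6, Thm. 2.2] give general theorems of this type under 1-point strong monotonicity. The recent elementary analysis of Chandak [7] treats contractions in arbitrary norms, using averaged noise and auxiliary iterates.

*Minibatch estimates.* `DisSACC` is the operator form of minibatch SGD. Woodworth, Patel, and Srebro [8, Sec. 3] showed, by computing the variance of the pooled batch, that this method is insensitive to heterogeneity. Combining their computation with the recursion of [6] is the shortest earlier route to the theorem that we know, and Section IV compares against it.

We take the pooling of samples from [8] and the form of the recursion from the works above. Separating diagonal from off-diagonal terms is the idea behind Bienaymé's identity. Its uncentered form was used for identically distributed gradients by Yin et al. [9], and a related split appears for federated TD learning in [10]. None of these devices is new here. Our observation is that the uncentered expansion also handles heterogeneous agents, and so replaces all the variance estimates.

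## II. Problem Formulation

Each agent has a budget of R samples and uses H of them in each of T rounds. We write $\|\cdot\|$ for the Euclidean norm and work under the hypotheses of [2].

**Assumption 1** (Lipschitzness)**.** *There are constants $L\ge1$ and $\sigma_i\ge1$ such that, for all $i\in[M]$, $\theta,\theta'\in\mathbb R^d$, and $o\in\mathcal X_i$,*

$$\|\bar G_i(\theta)-\bar G_i(\theta')\|\le L\|\theta-\theta'\|,\tag{3}$$

$$\|G_i(\theta,o)\|\le L(\|\theta\|+\sigma_i).\tag{4}$$

**Assumption 2** (1-point strong monotonicity)**.** *For some $\mu\in(0,1]$ and all $\theta\in\mathbb R^d$,*

$$\langle\theta-\theta^\star,\bar G(\theta)\rangle\le-\mu\|\theta-\theta^\star\|^2.\tag{5}$$

**Assumption 3.** *The M observation processes are mutually independent.*

In [2], Assumption 3 is worded for pairs of agents. The proof there also treats the current iterate as independent of the new samples [2, Eqs. (21)–(22)], so mutual independence is evidently intended. Proposition 1 below shows that the theorem would be false under the purely pairwise reading.

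## III. Algorithm

`DisSACC` starts from a deterministic point $\bar\theta^{(0)}$, taken to be $0$ in [2]. In round t, agent i averages $G_i(\bar\theta^{(t)},\cdot)$ over its samples $o^{(t)}_{i,\ell}:=o_{i,tH+\ell}$, $0\le\ell<H$. It takes one step of size $\alpha$ from $\bar\theta^{(t)}$ along this average, and the server then averages the M resulting points. With $N:=MH$, a full round is therefore

$$\bar\theta^{(t+1)}=\bar\theta^{(t)}+\frac{\alpha}{N}\sum_{i\in[M]}\sum_{\ell=0}^{H-1}G_i\big(\bar\theta^{(t)},o^{(t)}_{i,\ell}\big).\tag{6}$$

**Core Idea.** Squaring the sum in (6) gives $N^2$ inner products. Only N are diagonal, which accounts for the factor $1/N$. Each off-diagonal product has conditional mean $\langle\bar G_i,\bar G_{i'}\rangle$ for some agents $i,i'$. Under heterogeneity, these means need not be small even at $\theta^\star$. However, their sum falls short of the complete square $N^2\|\bar G\|^2$ only by nonnegative terms, and that square vanishes at $\theta^\star$. Thus there is no need to subtract the local means from the samples.

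## IV. Main Result and Discussion

As in [2], let $s_t:=\bar\theta^{(t)}-\theta^\star$ and $\sigma:=\max\{\sigma_1,\dots,\sigma_M,\|\theta^\star\|,1\}$.

**Theorem 1** (Main Result)**.** *Under Assumptions 1–3, if $0<\alpha\le\mu/(3L^2)$, then for every $T\ge0$,*

$$\mathbb E\|s_T\|^2\le(1-\alpha\mu)^T\|s_0\|^2+\rho,\qquad \rho:=\frac{8\alpha L^2\sigma^2}{\mu MH}.\tag{7}$$

**Corollary 1** (Linear Speedup)**.** *In Theorem 1, take $\bar\theta^{(0)}=0$, $\alpha=\mu/(3L^2)$, and $T=\lceil3(L/\mu)^2\log(MR)\rceil$. If $1\le T\le R$ and $H=\lfloor R/T\rfloor$, then*

$$\mathbb E\|s_T\|^2\le\frac{7\sigma^2T}{MR}=\mathcal O\left(\frac{\sigma^2L^2\log(MR)}{\mu^2MR}\right).\tag{8}$$

Both are proved in Section V. We first relate them to earlier work.

• *Full Strength.* Theorem 1 is [2, Thm. 1], with the two unspecified universal constants equal to 3 and 8. The contraction factor and the dependence on every parameter are the same. Corollary 1 recovers the logarithmic communication guarantee.

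• *What Is Removed.* The route through [6] and [8] has four stages. It bounds the variance of one sample using (4), expands the centered batch to find its variance, splits the batch's second moment into mean and variance, and expands the update. Our proof performs only the last expansion.

| | Proof in [2] | [6] with [8] | This note |
|---|---|---|---|
| Intermediate results | Facts 1–3 | Batch variance, general theorem | None |
| Squared norms expanded or split | 4 (Eqs. 17, 19, 20, 22) | 3 | 1 |
| Centered noise | Per sample and per agent | Per sample | None |
| Single-sample variance bound | Needed | Needed | Not needed |

The earlier proofs are already elementary, and all three reach the same kind of recursion. The saving lies in the steps needed to reach it.

• *What Is Used.* Condition (3) enters only through $\|\bar G(\theta)\|\le L\|\theta-\theta^\star\|$, and (4) is needed only in mean square. From Assumption 3 we need only that, given $\bar\theta^{(t)}$, the samples of round t keep their laws and are pairwise independent. The proof in [2] uses this same property. Unconditional pairwise independence cannot replace it, as the next result shows.

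**Proposition 1** (Pairwise Independence Is Insufficient)**.** *For every $\alpha>0$ and even $M\ge6$, there is an instance with $d=H=L=\mu=\sigma=1$ and $\bar\theta^{(0)}=\theta^\star=0$ such that Assumptions 1 and 2 hold, each observation process is I.I.D., any two of the processes are independent, and $\mathbb E\|s_2\|^2\ge\alpha^2/4$.*

For fixed $\alpha$ and large M, this rules out any bound of order $\alpha/M$. The proposition only justifies our reading of Assumption 3 and plays no part in proving Theorem 1.

## V. Analysis

*Proof of Theorem 1.* By (4), each iterate is a bounded random vector, so all expectations below are finite. Fix t, write $\theta=\bar\theta^{(t)}$ and $s=s_t$, and let $\mathbb E_t$ denote expectation given $\theta$.

List the N summands in (6) as $X_1,\dots,X_N$, so that $s_{t+1}=s+\frac\alpha N\sum_jX_j$. Since $\theta$ depends only on earlier samples, the $X_j$ are independent given $\theta$, and $\frac1N\sum_j\mathbb E_tX_j=\bar G(\theta)$ by (1). Hence

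$$\begin{aligned}
\mathbb E_t\|s_{t+1}\|^2
&\overset{(a)}{=}\|s\|^2+2\alpha\langle s,\bar G(\theta)\rangle+\frac{\alpha^2}{N^2}\sum_{j\ne k}\langle\mathbb E_tX_j,\mathbb E_tX_k\rangle+\frac{\alpha^2}{N^2}\sum_j\mathbb E_t\|X_j\|^2\\
&\overset{(b)}{\le}\|s\|^2+2\alpha\langle s,\bar G(\theta)\rangle+\alpha^2\|\bar G(\theta)\|^2+\frac{\alpha^2}{N^2}\sum_j\mathbb E_t\|X_j\|^2\\
&\overset{(c)}{\le}\|s\|^2-2\alpha\mu\|s\|^2+\alpha^2L^2\|s\|^2+\frac{\alpha^2L^2}{N}\big(\|s\|+2\sigma\big)^2\\
&\overset{(d)}{\le}(1-\alpha\mu)\|s\|^2+\alpha\mu\rho.
\end{aligned}\tag{9}$$

The four steps are justified as follows.

- Step (a) multiplies out the square and uses independence for $j\ne k$.
- Step (b) adds the nonnegative terms $\|\mathbb E_tX_j\|^2$ to complete the double sum.
- Step (c) applies, in order, (5), then (3) with $\bar G(\theta^\star)=0$, then (4) with $\|\theta\|+\sigma_i\le\|s\|+2\sigma$.
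- Step (d) uses $(\|s\|+2\sigma)^2\le2\|s\|^2+8\sigma^2$, $N\ge1$, and $3\alpha L^2\le\mu$.

Taking expectations in (9) gives

$$\mathbb E\|s_{t+1}\|^2-\rho\le(1-\alpha\mu)\big(\mathbb E\|s_t\|^2-\rho\big).$$

Since $1-\alpha\mu>0$, it follows that $\mathbb E\|s_T\|^2-\rho\le(1-\alpha\mu)^T(\|s_0\|^2-\rho)$, which implies (7). □

*Proof of Corollary 1.* We have $\|s_0\|\le\sigma$ and $(1-\alpha\mu)^T\le e^{-\alpha\mu T}\le1/(MR)$. Also $H\ge R/(2T)$, so $\rho=8\sigma^2/(3MH)\le16\sigma^2T/(3MR)$. Substitute these into (7) and use $1+16T/3\le7T$. □

*Proof of Proposition 1.* Write $M=2m$. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent uniform signs, with indices taken modulo m. For $i\in[m]$, set

$$o_{i,0}=\varepsilon_i,\qquad o_{m+i,1}=\varepsilon_i\varepsilon_{i+1},$$

and let all other observations be fresh independent uniform signs. Each process has exactly one entry that depends on $\varepsilon$. Since $m\ge3$, these M entries are distinct nonconstant monomials in $\varepsilon$, so they are uniform and pairwise independent. Thus each process is I.I.D., and any two processes are independent.

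The points $p(e):=\frac\alpha M\sum_{i=1}^m2^{-i}e_i$, for $e\in\{\pm1\}^m$, are distinct and nonzero. Define $f_i(p(e)):=e_ie_{i+1}$, and let $f_i$ vanish elsewhere. For $i\in[m]$, put

$$G_i(\theta,o)=-\theta+2^{-i}o,\qquad G_{m+i}(\theta,o)=-\theta+f_i(\theta)\,o.$$

Every true operator equals $-\theta$, so Assumptions 1 and 2 hold with $L=\mu=\sigma=1$ and $\theta^\star=0$.

Since $f_i(0)=0$, the first round gives $\bar\theta^{(1)}=p(\varepsilon)$. Then $f_i(\bar\theta^{(1)})\,o_{m+i,1}=1$ for every $i\in[m]$, and the second round gives

$$\bar\theta^{(2)}=(1-\alpha)\,p(\varepsilon)+\frac\alpha M\sum_{i=1}^m2^{-i}o_{i,1}+\frac\alpha2 .$$

Its mean is $\alpha/2$, so its second moment is at least $\alpha^2/4$. □
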